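\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cf}{\mathfrak{c}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[An index theorem for time-inconsistent stopping]{Time-inconsistent stopping of finite Markov chains: an index theorem and the limits of computing the best equilibrium}
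\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the best equilibrium of a stopping problem can be computed, for a finite Markov chain, a nonnegative payoff, and a discount function $\delta$ that decreases strictly to zero (and, in continuous time, is continuous and differentiable at $0$). If $\delta$ is log sub-additive, the smallest optimal equilibrium is a level set of an \emph{index}. One policy evaluation per state produces this index and solves the problem for all strikes at once. For matrix-exponential $\delta$ with rational parameters this takes cubically many arithmetic operations. For every $\delta$ that is not log sub-additive, it is NP-hard in continuous time to find the best mild equilibrium, or to decide whether a weak or a strong equilibrium exists. In discrete time, with randomized policies that depend on time and state, exactly one further family is tractable, namely $\delta(t+2)=\delta(2)\delta(t)$. For each remaining $\delta$, no algorithm approximates the best equilibrium value to within a certain fixed error, even for chains with a fixed number of states.
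\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a time-homogeneous Markov chain on a set $\X$ with $N$ elements, in continuous or discrete time, and consider the problem
\begin{equation}\label{P}
\sup_\tau\E_x[\delta(\tau)f(X_\tau)],
\end{equation}
where $f\geq0$ is a payoff and $\delta$ is a discount function. Unless $\delta$ is exponential, the agent may later wish to abandon a maximizer of \eqref{P}. The advice of Strotz \cite{Strotz} has two parts: she should identify the plans that her future selves will carry out, and then choose the best of them. This paper determines the discount functions for which the second part can be done by an algorithm.

For $S\subset\X$ write
\[
\tau_S:=\inf\{t\geq0:X_t\in S\},\qquad J(x,S):=\E_x[\delta(\tau_S)f(X_{\tau_S})].
\]
The following notions come from \cite{HN,HZd,HZc}. The names are those of Bayraktar, Zhang and Zhou \cite{BZZ}.

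\begin{defn}
A set $S$ is a mild equilibrium if $f(x)\leq J(x,S)$ for all $x\notin S$. It is optimal if, in addition, $J(\cdot,S)\geq J(\cdot,R)$ for every mild equilibrium $R$.
\end{defn}

In continuous time, two refinements also constrain the selves who stop. They are due to \cite{CL} and \cite{BZZ} respectively.

\begin{defn}
Let $\tau_S^\eps:=\inf\{t\geq\eps:X_t\in S\}$ and $\ell_\eps(x):=f(x)-\E_x[\delta(\tau_S^\eps)f(X_{\tau_S^\eps})]$. A mild equilibrium $S$ is weak if $\liminf_{\eps\searrow0}\ell_\eps(x)/\eps\geq0$ for each $x\in S$. It is strong if, for each $x\in S$, $\ell_\eps(x)\geq0$ for all small $\eps$.
\end{defn}

In discrete time we use Markov perfect equilibria, which may randomize and depend on the date $n\in\N=\{0,1,\dots\}$.

\begin{defn}\label{d:dt}
A policy $\sigma:\N\times\X\to[0,1]$ gives the probability of stopping at each date and state. Let $c(n,x)$ be the expected payoff, discounted from date $n$, of continuing at $(n,x)$ and following $\sigma$ afterwards. The policy is an equilibrium if $\sigma=1$ wherever $f>c$ and $\sigma=0$ wherever $f<c$. The best equilibrium value $W(x)$ is the supremum of $\E_x[\delta(\tau)f(X_\tau)]$ over the stopping times $\tau$ generated by equilibria.
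\end{defn}

The theory of optimal equilibria rests on log sub-additivity,
\begin{equation}\label{LS}
\delta(s)\delta(t)\leq\delta(s+t),\qquad\forall\,s,t\geq0.
\end{equation}
Under \eqref{LS}, Huang and Zhou \cite{HZd,HZc} obtain an optimal equilibrium by intersecting all equilibria; see \cite{HW,BWZ} for further results on diffusions. To avoid listing the equilibria, \cite{BZZ} starts from $R_0=\emptyset$ and iterates
\begin{equation}\label{BZZit}
R_{j+1}=R_j\cup\Big\{x\notin R_j:\ f(x)>\sup_{R_j\subset S\subset\X\setminus\{x\}}J(x,S)\Big\}.
\end{equation}
The limit is shown there to be both optimal and strong. However, the supremum in \eqref{BZZit} still runs over as many as $2^{N-1}$ sets. Later iterative schemes \cite{Zhou,JY,WZ} treat finite horizons, general preferences or diffusions, and we know of no polynomial bound for finding the optimal equilibrium. This leaves two questions. Can the search over sets be avoided? Is \eqref{LS} only a convenient hypothesis, or does the problem become intractable without it? We answer both.

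First, under \eqref{LS} there is an index theorem (Theorem \ref{T1}). A greedy ordering of the states, which evaluates only $N$ stopping regions, yields a function $\xi$ on $\X$. For every strike $k$, the set $\{\xi>k\}$ is an optimal equilibrium for the payoff $(f-k)^+$. It is strong, and it also dominates all history-dependent and randomized plans that no self wants to cut short. The index has a min--max formula.

Second, in continuous time \eqref{LS} is the exact boundary (Theorem \ref{T2}). For each fixed $\delta$ that violates it, however slightly, finding the best mild equilibrium is NP-hard. So is deciding whether a weak or a strong equilibrium exists.

Third, in discrete time the alternative is between polynomial time and undecidability (Theorem \ref{T3}). Besides \eqref{LS} there is one more tractable family,
\begin{equation}\label{ALT}
\delta(t+2)=\delta(2)\delta(t),\qquad\forall\,t\in\N.
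\end{equation}
For every other $\delta$, the selves of a single agent can be made to check the computation of a universal machine, and $W$ cannot be approximated by any algorithm. The same proof shows that the sign of the payoff matters. If stopping is a cost that cannot always be put off, as in \cite{OR}, then $W$ is uncomputable already for hyperbolic and quasi-hyperbolic discounting (Theorem \ref{T4}).

All these results use the regularity of $\delta$ in Assumption \ref{A}. The polynomial running times also require $\delta$ to be of finite type (Definition \ref{d:ft}). The negative results do not.

Several ideas are borrowed. For exponential $\delta$ our ordering is the algorithm of \cite{VWB} for the Gittins index, and $\xi$ is the strike-independent exercise signal of \cite{BF}. Those results rely on dynamic programming, which fails here. In its place we sharpen the step in the proof of \cite[Theorem 2.2]{BZZ} that examines a state where $f-J$ is nearly maximal. The min--max formula is analogous to the one for the degeneracy of a graph \cite{MB}. Our sustainable plans are close to the approachable times of \cite{JY}, where a largest such time is shown to exist. For \eqref{ALT} we adapt the monotone iteration for Dynkin games of \cite{HaZ}. Theorem \ref{T2} uses the kernel problem of \cite{Chvatal}. Logical gates have been built in stochastic games \cite{DGZ}, and equilibria of such games with many players can simulate counter machines \cite{UW}; see also \cite{Gan} for hardness of control problems with a calendar-dependent discount factor. In those reductions the players' objectives or the discounting are part of the input. Here $\delta$ is given, all selves share one payoff, and their only choice is whether to stop.

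Section 2 states and proves the main results. Section 3 shows that the index is stable under numerical error and computes it in examples. Section 4 gives the resulting classification of discount functions and describes its scope.

\section{The Main Results}

In continuous time, $Q=(q_{xy})$ is the generator of $X$ and $\lambda_x:=\sum_{y\neq x}q_{xy}$. In discrete time, $P$ is the transition matrix. Irreducibility is not required. Never stopping pays $0$. The following assumption is in force throughout.

\begin{assumption}\label{A}
$\delta$ is strictly decreasing, $\delta(0)=1$, and $\delta(\infty):=\lim_{t\to\infty}\delta(t)=0$. In continuous time, $\delta$ is continuous and $\rho:=-\delta'(0)$ exists and is finite.
\end{assumption}

In statements about algorithms, $\delta$ is fixed. The input consists of a chain and a payoff with rational entries.

\begin{defn}\label{d:ft}
$\delta$ is of finite type if there are a rational square matrix $A$ and rational vectors $u,v$ such that $\delta(t)=u^\top e^{tA}v$ and $e^{tA}\to0$ (continuous time), or $\delta(t)=u^\top A^tv$ and $A^t\to0$ (discrete time).
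\end{defn}

Examples are finite mixtures of exponentials and discrete-time quasi-hyperbolic discounting, with rational parameters.

To allow memory and randomization, let $(\G_t)$ be any filtration for which $X$ is a strong Markov process. A $(\G_t)$-stopping time $\tau$ is called \emph{sustainable} if, for every stopping time $\theta$,
\[
f(X_\theta)\leq\E_x[\delta(\tau-\theta)f(X_\tau)\,|\,\G_\theta]\quad\text{a.s. on }\{\theta<\tau\}.
\]
By the Markov property, $\tau_S$ is sustainable for every mild equilibrium $S$. So is the stopping time generated by any equilibrium of Definition \ref{d:dt}.

For $S\subset\X$ put $b(y,S):=\E_y[\delta(\tau_S)]$, and for $y\notin S$ put
\[
g(y,S):=\frac{f(y)-J(y,S)}{1-b(y,S)}.
\]
Let $S_0:=\emptyset$. For $j=1,\dots,N$, choose $x_j\notin S_{j-1}$ to maximize $g(\cdot,S_{j-1})$, and set
\begin{equation}\label{alg}
\gamma_j:=g(x_j,S_{j-1}),\qquad S_j:=S_{j-1}\cup\{x_j\},\qquad\xi(x_j):=\min_{i\leq j}\gamma_i.
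\end{equation}
For $k\in\mathbb R$ let $f_k:=(f-k)^+$, and let $J_k$ be the function $J$ for the payoff $f_k$. The original problem is the case $k=0$.

\begin{thm}\label{T1}
Let \eqref{LS} hold, in continuous or discrete time. For $k\in\mathbb R$ let $S^k:=\{\xi>k\}$.

(i) For the payoff $f_k$, the set $S^k$ is the smallest mild equilibrium and is optimal. More generally, every sustainable $\tau$ satisfies $\tau\leq\tau_{S^k}$ a.s. and $\E_x[\delta(\tau)f_k(X_\tau)]\leq J_k(x,S^k)$.

(ii) For the payoff $f_k$, the set $S^k$ is a strong equilibrium in continuous time, and the policy $\one_{S^k}$ is an equilibrium in discrete time.

(iii) For every $x\in\X$,
\begin{equation}\label{minmax}
\xi(x)=\min_{S\not\ni x}\ \max_{y\notin S}\ g(y,S).
\end{equation}

(iv) If $\delta$ is of finite type, $\xi$ can be computed in polynomial time, with $O(N^3)$ arithmetic operations.
\end{thm}

The second result is a converse in continuous time.

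\begin{thm}\label{T2}
In continuous time, suppose that \eqref{LS} fails.

(i) It is NP-hard to decide whether a finite chain has a weak equilibrium. The same holds for strong equilibria.

(ii) Given a finite chain and a state $x_0$, it is NP-hard to find a mild equilibrium that maximizes $J(x_0,\cdot)$ among mild equilibria.

(iii) The two questions in (i) are undecidable for chains on $\mathbb Z^2\times F$, with $F$ finite, whose jumps have finite range and whose rational rates and payoffs are invariant under translations of $\mathbb Z^2$.
\end{thm}

The third result treats discrete time.

\begin{thm}\label{T3}
In discrete time, the following alternative holds.

(i) If \eqref{LS} or \eqref{ALT} holds, there is a $\{0,1\}$-valued equilibrium with $\sigma(n+2,\cdot)=\sigma(n,\cdot)$ that attains $W(x)$ for all $x$. If $\delta$ is of finite type, this equilibrium and $W$ can be computed in polynomial time.

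(ii) If both fail, there are a finite set $\X$, a rational payoff $f\geq0$, a state $x_0$, numbers $w_-<w_+$, and an algorithm that maps each Turing machine to a rational transition matrix on $\X$, such that
\[
W(x_0)\leq w_-\ \text{ if the machine halts},\qquad W(x_0)\geq w_+\ \text{ if it does not}.
\]
In particular, no algorithm approximates $W(x_0)$ to within $(w_+-w_-)/3$.
\end{thm}

In a \emph{cost problem} we have $f\leq0$, and stopping may be compulsory in some states and forbidden in others. The condition of Definition \ref{d:dt} is imposed in the remaining states.

\begin{thm}\label{T4}
In discrete time, suppose that \eqref{ALT} fails and that $\delta(s+t)>\delta(s)\delta(t)$ for some $s,t$. Then the conclusion of Theorem \ref{T3}(ii) holds for cost problems, with $f\leq0$ in place of $f\geq0$.
\end{thm}

\subsection{Proof of Theorem \ref{T1}}

We first recall \cite[Proposition 2.1 and Corollary 2.1]{BZZ} in the form needed here. This lemma does not use \eqref{LS}.

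\begin{lemma}\label{L:first}
In continuous time, let $\X$ be countable and let $f$ and $(\lambda_x)$ be bounded. Put
\[
D(x,S):=(\lambda_x+\rho)f(x)-\sum_{y\neq x}q_{xy}J(y,S).
\]
A mild equilibrium $S$ is weak if and only if $D(\cdot,S)\geq0$ on $S$. It is strong if $D(\cdot,S)>0$ on $S$.
\end{lemma}

\begin{proof}
For $x\in S$, the Markov property gives
\[
\E_x[\delta(\tau_S^\eps)f(X_{\tau_S^\eps})]=\sum_y\PP_x(X_\eps=y)\,\E_y[\delta(\eps+\tau_S)f(X_{\tau_S})].
\]
The term $y=x$ equals $(1-\lambda_x\eps)(1-\rho\eps)f(x)+o(\eps)$. Since $\delta$ is uniformly continuous, the other terms sum to $\eps\sum_{y\neq x}q_{xy}J(y,S)+o(\eps)$. Hence $\ell_\eps(x)=\eps D(x,S)+o(\eps)$.
\end{proof}

If $f\geq k$ on $S$, then $J_k(\cdot,S)=J(\cdot,S)-kb(\cdot,S)$, so that
\begin{equation}\label{gap}
f(y)-k-J_k(y,S)=(g(y,S)-k)(1-b(y,S)),\qquad y\notin S.
\end{equation}
The next lemma bounds what any plan can gain by stopping before $\tau_S$.

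\begin{lemma}\label{L:key}
Let \eqref{LS} hold. Suppose that $f\geq k$ on $S$, and that $g(\cdot,S)\leq k+\alpha$ outside $S$ for some $\alpha\geq0$. If $\theta\leq\tau\leq\tau_S$ are stopping times, then on $\{\theta<\infty\}$,
\[
\E[\delta(\tau-\theta)f_k(X_\tau)|\G_\theta]\leq J_k(X_\theta,S)+\alpha\,\E[\delta(\tau-\theta)(1-\delta(\tau_S-\theta))|\G_\theta].
\]
\end{lemma}

\begin{proof}
By \eqref{gap} and $J_k\geq0$, we have $f_k\leq J_k(\cdot,S)+\alpha(1-b(\cdot,S))$ on all of $\X$. The strong Markov property then gives, on $\{\tau<\infty\}$,
\[
f_k(X_\tau)\leq\E\big[\delta(\tau_S-\tau)f_k(X_{\tau_S})+\alpha(1-\delta(\tau_S-\tau))\,\big|\,\G_\tau\big].
\]
Multiply by $\delta(\tau-\theta)$. In the first term use $\delta(\tau-\theta)\delta(\tau_S-\tau)\leq\delta(\tau_S-\theta)$. In the second use $\delta(\tau_S-\tau)\geq\delta(\tau_S-\theta)$. Conditioning on $\G_\theta$ gives the claim.
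\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
(i) Fix $k$. By \eqref{alg}, $S^k=S_r$, where $\gamma_j>k$ for $j\leq r$ and $\gamma_{r+1}\leq k$ if $r<N$. Induction on $j$ and \eqref{gap} show that $f>k$ on $S_r$. Applying \eqref{gap} to $S_r$ and using $J_k\geq0$, we see that $S_r$ is mild for $f_k$.

Let $j\leq r$ and $\theta\leq\tau\leq\tau_{S_{j-1}}$. Apply Lemma \ref{L:key} with $S=S_{j-1}$ and $\alpha=\gamma_j-k>0$. On the event $\{\theta<\tau,\,X_\theta=x_j\}$ we have $\delta(\tau-\theta)<1$ and $1-\delta(\tau_S-\theta)>0$. Hence, on this event,
\begin{equation}\label{strict}
\E[\delta(\tau-\theta)f_k(X_\tau)|\G_\theta]<J_k(x_j,S)+\alpha(1-b(x_j,S))=f_k(x_j).
\end{equation}

Now let $\tau$ be sustainable. Trivially $\tau\leq\tau_{S_0}=\infty$. Suppose that $\tau\leq\tau_{S_{j-1}}$ for some $j\leq r$, and take $\theta=\tau\wedge\tau_{\{x_j\}}$. Then \eqref{strict} contradicts sustainability unless $\theta=\tau$ a.s. Thus $\tau\leq\tau_{S_j}$, and by induction $\tau\leq\tau_{S_r}$. Lemma \ref{L:key} with $S=S_r$, $\alpha=0$ and $\theta=0$ gives the bound on the value. Taking $\tau=\tau_R$ for a mild equilibrium $R$ proves optimality, and starting the chain in $S_r$ shows that $S_r\subset R$.

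(ii) Start the chain at $x=x_j$ with $j\leq r$. Let $T$ be the first jump time in continuous time, and let $T=1$ in discrete time. Then $\tau:=\inf\{t\geq T:X_t\in S_r\}$ satisfies $0<\tau\leq\tau_{S_{j-1}}$. By \eqref{strict},
\[
f_k(x)>\E_x[\delta(\tau)f_k(X_\tau)].
\]
Together with (i), this settles discrete time. In continuous time, $\delta(t)\geq\delta(t/m)^m\to e^{-\rho t}$ as $m\to\infty$; in particular $\rho>0$. If $\lambda_x>0$, then \eqref{LS} gives
\[
f_k(x)>\E_x[\delta(T)]\sum_{y\neq x}\frac{q_{xy}}{\lambda_x}J_k(y,S_r)\geq\frac1{\lambda_x+\rho}\sum_{y\neq x}q_{xy}J_k(y,S_r).
\]
If $\lambda_x=0$, the inequality between the outer terms holds because $f_k(x)>0$. Lemma \ref{L:first} now applies.

(iii) If $x=x_j$ and $\xi(x)=\gamma_i$ with $i\leq j$, the set $S_{i-1}$ shows that the right side of \eqref{minmax} is at most $\xi(x)$. Conversely, let $x\notin S$ and $k:=\max_{y\notin S}g(y,S)$. For $y\notin S$ we have $f(y)-k\leq J(y,S)-kb(y,S)\leq J_k(y,S)$. So $S$ is mild for $f_k$, and by (i) it contains $S^k$. Hence $\xi(x)\leq k$.

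(iv) Let $C=\X\setminus S$, and let $h$ be a function on $S$. The vector $(\E_y[\delta(\tau_S)h(X_{\tau_S})])_{y\in C}$ equals $\int_0^\infty\delta(t)e^{tQ_{CC}}Q_{CS}h\,dt$ or $\sum_{t\geq1}\delta(t)P_{CC}^{t-1}P_{CS}h$. These are, respectively,
\[
-(u^\top\otimes I)(A\otimes I+I\otimes Q_{CC})^{-1}(v\otimes Q_{CS}h),\qquad
(u^\top A\otimes I)(I-A\otimes P_{CC})^{-1}(v\otimes P_{CS}h).
\]
The inverses exist for every $C$. Taking $h=f$ and $h=1$ gives $J$ and $b$. A step of \eqref{alg} deletes a fixed number of rows and the matching columns from the matrix being inverted. The new inverse is a Schur complement in the old inverse, so each step costs $O(N^2)$ operations. The entries of these inverses have polynomial bit length by Cramer's rule.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

When \eqref{LS} fails, a self who is nearly indifferent can harm an earlier self by waiting. We use this to encode a directed graph.

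By continuity there are rational $s,t>0$ with $\delta(s+t)<\delta(s)\delta(t)$. Let $U,V$ be independent Erlang variables with means $s,t$. Put $a:=\E[\delta(U)]$ and $\beta:=\E[\delta(V)]$. If $U$ and $V$ have sufficiently many stages, then
\[
\Delta:=a-\E[\delta(U+V)]/\beta>0.
\]
Let $\bar M:=2/\beta$ and fix a rational $\eta$ with $0<\eta\leq\Delta/(2\bar M)$, so that $\eta\leq1/4$. Choose a rational $M$ such that the number $\varphi$ defined by
\[
(1-\eta)M\beta=1-\eta(a-\varphi)
\]
lies in $(\Delta/20,\Delta/16)$. Then $0<(1-\eta)M\beta<1$ and $M\leq\bar M$. Put $\eps_0:=\eta\Delta/20$ and $\omega(r):=\sup_{z\geq0}(\delta(z)-\delta(z+r))$. Finally, take a rational $\Lambda$ so large that an exponential variable $T$ of rate $\Lambda$ satisfies
\begin{equation}\label{Lam}
\Lambda\eps_0>\rho,\qquad 2\bar M\,\E[\omega(T)]<\eps_0.
\end{equation}
All these constants depend only on $\delta$.

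Let $G$ be a finite or countable directed graph with out-degrees in $\{1,2,3,4\}$. Each vertex $x$ becomes a state with payoff $1$, and receives its own absorbing \emph{prize state} with payoff $M$. The chain leaves $x$ at rate $\Lambda$ and enters a \emph{corridor}, that is, a private path of states with payoff $0$. With probability $1-\eta$ the corridor leads to the prize state, in a time distributed as $V$. With probability $\eta$ it leads to a uniformly chosen out-neighbor of $x$, in a time distributed as $U$.

Given $S$, call a vertex $x$ \emph{free} if $S$ contains all its out-neighbors and no state of the corridors leaving $x$. Recall that a set $C$ of vertices is a \emph{kernel} if a vertex belongs to $C$ exactly when none of its out-neighbors does.

\begin{lemma}\label{L:kernel}
(a) $S$ is mild if and only if it contains all prize states and every vertex outside $S$ is free.

(b) The following are equivalent: $S$ is weak; $S$ is strong; $S$ consists of the prize states and the vertices outside some kernel.
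\end{lemma}

\begin{proof}
A mild equilibrium contains the prize states, so assume that $S$ does. For vertices $x,y$ put
\[
H(x):=\Lambda^{-1}\sum_{z\neq x}q_{xz}J(z,S),\qquad h(y):=\E_y[\delta(U+\tau_S)f(X_{\tau_S})],
\]
where $U$ is independent of the chain. If $y\in S$, then $h(y)=a$. Otherwise
\[
h(y)\leq(1-\eta)M\,\E[\delta(U+V)]+\eta\bar M\leq a-\Delta/2.
\]
The value of $J$ at the entrance of a corridor to $y$ is $h(y)$ if the corridor avoids $S$, and is $0\leq a-\Delta/2$ if it does not. Therefore a free vertex has $H(x)=1+\eta\varphi\geq1+\eps_0$. Suppose that $x$ is not free. If $S$ meets its prize corridor, then $H(x)\leq\eta a$. Otherwise $H(x)\leq1+\eta(\varphi-\Delta/8)$. In both cases $H(x)\leq1-\eps_0$.

For a vertex $x\notin S$, \eqref{Lam} gives $H(x)-\eps_0/2\leq J(x,S)\leq H(x)$. This proves (a). For a vertex $x\in S$, the number $D(x,S)=\rho+\Lambda(1-H(x))$ is negative if $x$ is free and positive if it is not.

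Let $S$ be weak. If the successor of a corridor state $z$ has $J>0$, then $z\notin S$ by Lemma \ref{L:first}, and $J(z,S)>0$. Working backwards, we find that $S$ avoids the prize corridors, that $J>0$ at all vertices, and that $S$ avoids the other corridors too. By the previous paragraph, the vertices outside $S$ are exactly the free ones, so they form a kernel.

Conversely, a set defined by a kernel is mild by (a). At its vertices $D>0$, so $\ell_\eps>0$ for small $\eps$. At its prize states $\ell_\eps=(1-\delta(\eps))M>0$. So it is strong, and hence weak.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
(i) We use the reduction of \cite{Chvatal}. Given a formula in conjunctive normal form with at most three literals per clause, join the two literals of each variable by a directed $2$-cycle. For each clause add a directed triangle, with arcs from each of its vertices to the literals of the clause. A kernel contains exactly one literal of each variable. Such a choice extends to a kernel if and only if it meets every clause, because a directed triangle has no kernel. Out-degrees are at most $4$, so Lemma \ref{L:kernel}(b) reduces 3-SAT to both questions.

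(ii) Take an undirected graph with $m$ vertices and degrees in $\{1,2,3\}$, and replace each edge by two arcs. Add a state $x_0$ with payoff $0$ that jumps at rate $\Lambda$ to a uniformly chosen vertex. By Lemma \ref{L:kernel}(a), the sets $C$ of vertices omitted by mild equilibria are exactly the independent sets. If $x_0\in S$, then $J(x_0,S)=0$. If $S$ is mild and $x_0\notin S$, then
\[
J(x_0,S)=a_0+(a_1-a_0)|C|/m.
\]
Here $a_0=\E[\delta(T)]<1$ and, with $T'$ an independent copy of $T$,
\[
a_1=(1-\eta)M\,\E[\delta(T+T'+V)]+\eta\,\E[\delta(T+T'+U)]\geq1+\eta\varphi-2\bar M\,\E[\omega(T)]>1.
\]
A maximizer thus gives a maximum independent set. Finding one is NP-hard for graphs of maximum degree three \cite{GJS}.

(iii) It is undecidable whether a given finite set of Wang tiles can tile $\mathbb Z^2$ \cite{Berger}. Introduce a Boolean variable for each cell and tile. Require that every cell carries some tile, and that adjacent cells carry no mismatched pair. Split the long clauses with finitely many auxiliary variables per cell. The resulting formula is translation invariant, and it is satisfiable exactly when a tiling exists. The construction in (i) turns it into a chain of the stated form.
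\end{proof}

\subsection{Proof of Theorem \ref{T3}(i)}

From here to the end of Section 2, time is discrete. Given a policy, let $v_a(n,x)$ be the expectation of $\delta(a+\tau-n)f(X_\tau)$ when the policy is followed from $(n,x)$. This is the value of reaching $(n,x)$ to the self who acted $a$ periods earlier. We have
\begin{equation}\label{rec}
v_a=\sigma\delta(a)f+(1-\sigma)c_a,\qquad c_a(n,\cdot):=Pv_{a+1}(n+1,\cdot),
\end{equation}
and $c_0$ is the function $c$ of Definition \ref{d:dt}. Since $\delta(\infty)=0$, each $v_a(n,x)$ is continuous under pointwise convergence of policies. In particular equilibria exist: take a limit point of the policies given by backward induction with growing horizons.

\begin{proof}[\textbf{Proof of Theorem \ref{T3}(i)}]
Under \eqref{LS}, use Theorem \ref{T1} with $k=0$. Assume \eqref{ALT}, and write $d_i=\delta(i)$. The ratio $\delta(s+t)/(\delta(s)\delta(t))$ equals $d_2/d_1^2$ if $s,t$ are both odd, and equals $1$ otherwise. So we may assume $d_2<d_1^2$. Then $\delta(t+1)\leq d_1\delta(t)$ for all $t$.

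For $B\subset\X$, let $(u_B,z_B)$ solve
\begin{equation}\label{sys}
u=f\vee Pz,\qquad z=(d_1f\one_B)\vee(d_2Pu).
\end{equation}
Substituting the second equation into the first gives a monotone contraction with constant $d_2$. Hence the solution exists, is unique, and increases with $B$. For the same reason there is a comparison principle: if bounded sequences $u_n$ and $z_n$, indexed by dates of opposite parities, satisfy $u_n\leq f\vee Pz_{n+1}$ and $z_n\leq(d_1f\one_B)\vee(d_2Pu_{n+1})$, then $u_n\leq u_B$ and $z_n\leq z_B$. The same holds with all inequalities reversed. In particular, $(u_B,z_B)$ is the least solution of a system of linear inequalities, and so solves a linear program.

Define
\[
B_0:=\X,\qquad A_j:=\{f>Pz_{B_j}\},\qquad B_{j+1}:=\{f\geq Pz_{A_j}\}.
\]
By monotonicity $B_j$ decreases. After at most $N$ steps we reach sets with $A=\{f>Pz_B\}$ and $B=\{f\geq Pz_A\}$. This takes polynomial time when $d_1,d_2$ are rational.

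\emph{Upper bound.} Let $\sigma$ be an equilibrium. Then $v_0=f\vee c_0$, and $c_1(n,\cdot)=d_2Pv_0(n+1,\cdot)$ by \eqref{ALT}. Where $\sigma>0$ we have $c_1\leq d_1c_0\leq d_1f$. Hence
\[
(d_1f\one_{\{\sigma=1\}})\vee c_1\ \leq\ v_1\ \leq\ (d_1f\one_{\{\sigma>0\}})\vee c_1.
\]
Suppose that $\sigma=0$ outside $B_j$ at all odd dates, as is true for $j=0$. By comparison, $v_0\leq u_{B_j}$ at even dates and $v_1\leq z_{B_j}$ at odd dates. So $\sigma=1$ on $A_j$ at even dates. By the reverse comparison, $v_1\geq z_{A_j}$ at even dates. So $\sigma=0$ outside $B_{j+1}$ at odd dates. Induction gives $W\leq u_B$.

\emph{Attainment.} Let $e:=\max(d_2u_B-d_1z_A)^+$. By \eqref{sys},
\[
z_B\leq(d_1f)\vee(d_1Pz_A+e)\leq d_1u_A+e.
\]
On $A$ we have $d_2u_B=d_2f\leq d_1^2f\leq d_1z_A$. Outside $A$,
\[
d_2u_B=d_2Pz_B\leq d_1d_2Pu_A+d_2e\leq d_1z_A+d_2e.
\]
Thus $e\leq d_2e$, and $e=0$. It follows that $d_2Pu_B\leq d_1Pz_A\leq d_1f$ on $B$, so $z_B=d_1f$ on $B$. The same argument with $A$ and $B$ exchanged gives $z_A=d_1f$ on $A$.

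Let $\sigma^*$ stop on $A$ at even dates and on $B$ at odd dates. With $v_2=d_2v_0$, the recursion \eqref{rec} for $(v_0,v_1)$ has a unique bounded solution. By what we have shown, for $\sigma^*$ this solution is $(u_B,z_A)$ at even dates and $(u_A,z_B)$ at odd dates. The definitions of $A$ and $B$ now say that $\sigma^*$ is an equilibrium. Its value is $u_B$.
\end{proof}

\subsection{Proof of Theorems \ref{T3}(ii) and \ref{T4}}

We prove both results together. Let $\varsigma=1$ for Theorem \ref{T3}(ii) and $\varsigma=-1$ for Theorem \ref{T4}, and put
\[
K(a,t):=\varsigma\big(\delta(a+t)-\delta(a)\delta(t)\big).
\]
In both cases the hypothesis says that $K$ takes a negative value and that $K(2,\cdot)\not\equiv0$.

In the chain we construct, some selves are exactly indifferent, and their stopping probabilities can record the successive configurations of a machine. Earlier selves check this record. Any error is passed back in time to the initial self.

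A \emph{type} is a finitely supported probability $\nu$ on $\{1,2,\dots\}$ with rational weights. Put
\[
\delta_\nu(a):=\sum_t\nu(t)\delta(a+t),\qquad
\Gamma_\nu(a):=\varsigma\Big(\frac{\delta_\nu(a)}{\delta_\nu(0)}-\delta(a)\Big)=\frac{\sum_t\nu(t)K(a,t)}{\delta_\nu(0)}.
\]
Note that $|\Gamma_\nu(a)|\leq1$.

\begin{lemma}\label{L:types}
There are types $\nu,\nu'$ and an integer $a_*\geq1$ such that $\Gamma_1:=\Gamma_\nu(1)$ and $\Gamma_2:=\Gamma_\nu(2)$ are nonzero and, with $\chi:=\sgn\Gamma_1$, we have $\sgn\Gamma_{\nu'}(a_*)=-\chi^{a_*}$.
\end{lemma}

\begin{proof}
If $K(1,\cdot)\equiv0$, then $\delta$ is exponential and $K\equiv0$. So there are $t_1,t_2$ with $K(1,t_1)\neq0\neq K(2,t_2)$. All but at most two rational mixtures of the point masses at $t_1$ and $t_2$ can serve as $\nu$.

It remains to find $a_*,t$ with $\chi^{a_*}K(a_*,t)<0$, and to let $\nu'$ be the point mass at $t$. For $\chi=1$ this is the hypothesis. Suppose that $\chi=-1$ and no such pair exists. For odd $a$ and even $t$ we get $K(a,t)\leq0\leq K(t,a)$, so $K(a,t)=0$ by symmetry. In particular $K(2,a)=0$ for odd $a$. For even $a$,
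\[
\delta(1)\delta(a+2)=\delta(a+3)=\delta(2)\delta(a+1)=\delta(2)\delta(1)\delta(a).
\]
Thus $K(2,\cdot)\equiv0$, a contradiction.
\end{proof}

\subsubsection{Gates}
A \emph{gate} $x$ is a state with payoff $\varsigma$. It has a type $\nu_x\in\{\nu,\nu'\}$ and its own absorbing prize state, with rational payoff $\varsigma M_x$. It also has a rational probability $\pi_x$ on finitely many \emph{wires} $(y,a)$, where $y$ is a gate and $a\geq1$. With probability $(1-\eta)\nu_x(t)$, the chain goes from $x$ to its prize state in exactly $t$ steps. With probability $\eta\pi_x(y,a)$, it goes to $y$ in exactly $a$ steps. The intermediate states form private corridors with payoff $0$. The rational number $\eta\in(0,1/4]$ is fixed below.

Gates of type $\nu$ are called \emph{standard}. Wires to them have length $a\in\{1,2\}$. Gates that we introduce with type $\nu'$ are reached by wires of length $a_*$.

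The \emph{threshold} $\varphi_x$ is defined by
\begin{equation}\label{thr}
(1-\eta)M_x\delta_{\nu_x}(0)=1-\eta\Big(\varsigma\varphi_x+\sum_{y,a}\pi_x(y,a)\delta(a)\Big).
\end{equation}
A rational choice of $M_x$ places $\varphi_x$ in any prescribed open subinterval of $[-1,1]$. We always have $|\varphi_x|\leq1$, and hence $0<M_x\leq\bar M:=2/(\delta_\nu(0)\wedge\delta_{\nu'}(0))$.

A policy is \emph{proper} if it stops in prize states and continues in corridors. For $\varsigma=-1$ we make this compulsory. For $\varsigma=1$ every equilibrium is proper. Indeed, $c_0\leq\delta(1)M_x<M_x$ in a prize state. Working backwards from there, $c_0>0$ in the prize corridors, all $v_a$ are positive at gates, and $c_0>0$ in the other corridors. The same inequalities show that a proper policy satisfies the equilibrium condition away from the gates.

For a proper policy and a gate $x$, put
\begin{gather*}
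p(n,x):=1-\sigma(n,x),\qquad e_a(n,x):=c_a(n,x)-\varsigma\delta(a),\\
L(n,x):=\sum_{y,a}\pi_x(y,a)\,p(n+a,y)\,e_a(n+a,y).
\end{gather*}

\begin{lemma}\label{L:gate}
Every proper policy satisfies $|e_a(n,x)-\Gamma_{\nu_x}(a)|\leq(\bar M+2)\eta$. It is an equilibrium if and only if, for all dates $n$ and gates $x$,
\begin{equation}\label{gate}
L(n,x)>\varphi_x\ \Rightarrow\ p(n,x)=1,\qquad L(n,x)<\varphi_x\ \Rightarrow\ p(n,x)=0.
\end{equation}
\end{lemma}

\begin{proof}
By construction,
\[
c_a(n,x)=\varsigma(1-\eta)M_x\delta_{\nu_x}(a)+\eta\sum_{y,a'}\pi_x(y,a')\,v_{a+a'}(n+a',y).
\]
The last term is at most $\eta\bar M$ in absolute value, and the right side of \eqref{thr} is within $2\eta$ of $1$. This gives the estimate. At gates, \eqref{rec} reads $v_a=\varsigma\delta(a)+pe_a$. Inserting this and \eqref{thr} in the formula for $c_0$ yields $c_0(n,x)-\varsigma=\eta(L(n,x)-\varphi_x)$.
\end{proof}

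We fix $\eta$ so small that, for every proper policy and every permitted wire $(y,a)$,
\begin{equation}\label{half}
\tfrac12\leq e_a(n,y)/\Gamma_{\nu_y}(a)\leq\tfrac32.
\end{equation}
This choice does not depend on how the gates are connected.

\subsubsection{Logic}
Let $h:=a_*+3$.

\begin{lemma}\label{L:or}
Let $y_1,\dots,y_r$ be standard gates and $j_1,\dots,j_r\in\N$. For each $i$, let the input $l_i$ be one of the two sequences $n\mapsto p(n+h+j_i,y_i)$ and $n\mapsto1-p(n+h+j_i,y_i)$. One can add a standard gate $z$ and finitely many auxiliary gates with the following properties.

(a) In every equilibrium, $p(n,z)=1$ if some $l_i(n)=1$, and $p(n,z)=0$ if all $l_i(n)=0$.

(b) Suppose that $p$ is $\{0,1\}$-valued at the $y_i$, and that $p(n,z)=\max_il_i(n)$ for all $n$. Then $p$ can be defined at the auxiliary gates so that \eqref{gate} holds there and at $z$, whatever the proper policy is elsewhere.

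The gate $z$ may itself be one of the $y_i$.
\end{lemma}

We call $z$ the \emph{disjunction} of its inputs.

\begin{proof}
A \emph{relay} is a gate with a single wire $(y,a)$ and a threshold strictly between $0$ and $\Gamma_{\nu_y}(a)/2$. Suppose that $p(n+a,y)\in\{0,1\}$. By \eqref{half}, condition \eqref{gate} at the relay says exactly that it copies this bit if $\Gamma_{\nu_y}(a)>0$, and negates it if $\Gamma_{\nu_y}(a)<0$.

There are two ways of passing a bit from a standard gate to a new standard gate with delay $a_*+1$. A row of $a_*+1$ standard relays with wires of length $1$ has sign $\chi^{a_*+1}$. A relay of type $\nu'$ with a wire of length $1$, read by a standard relay with a wire of length $a_*$, has the opposite sign by Lemma \ref{L:types}. Adding standard relays, we can therefore copy or negate a bit with any delay of at least $a_*+1$.

Next, consider a standard gate with $r$ equally weighted wires of length $1$ to standard gates, and a threshold strictly between $0$ and $\Gamma_1/(2r)$. If all values it reads are $0$, then $L=0$. If one of them is $1$, then $\chi L\geq|\Gamma_1|/(2r)$, whatever the others are. So this gate computes ``or'' if $\chi=1$, and its negation if $\chi=-1$. A standard relay $z$ that reads it through a wire of length $1$ computes ``or'' in both cases. Feed this gate with copies or negations of the $y_i$, delayed by $a_*+1+j_i$. This proves (a). For (b), give each auxiliary gate the bit it computes.
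\end{proof}

\subsubsection{Registers}
Fix a rational $\kappa\in(0,1/2)$ with $12\kappa|\Gamma_2|\leq|\Gamma_1|$. Let $o$ be a standard gate with
\[
\pi_o(o,1)=1-\kappa,\qquad\pi_o(o,2)=\kappa,
\]
and with a threshold $\varphi^\circ$ strictly between $0$ and $\Gamma_1/8$. The numbers $e_a(n):=e_a(n,o)$ and $L(n,o)$ depend only on $p(\cdot,o)$. If $p(\cdot,o)\equiv0$, then $L(n,o)=0$. If $p(\cdot,o)\equiv1$, then $\chi L(n,o)\geq|\Gamma_1|/8$ by \eqref{half}. By continuity there is $p^\circ\in(0,1)$ such that
\begin{equation}\label{tie}
p(\cdot,o)\equiv p^\circ\quad\Longrightarrow\quad L(\cdot,o)\equiv\varphi^\circ.
\end{equation}

Add eight standard gates $r_i^\pm$, $0\leq i\leq3$, called \emph{registers}, with the same prize as $o$ and with the wires $\pi_o$, which lead to $o$. At each register, the threshold and the quantities $e_a$ and $L$ coincide with those at $o$. Put
\[
w_i^\pm(n):=p(n,r_i^\pm)-p(n,o).
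\]

Given rational numbers $\alpha_{i,a}^\pm\geq0$, we can form a standard gate $x$ with the same prize as $o$, whose wires are obtained from $\pi_o$ by moving mass $\omega\alpha^\pm_{i,a}$ from $(o,a)$ to $(r_i^\pm,a)$. Here $\omega>0$ is a small rational number. By \eqref{thr} its threshold is exactly $\varphi^\circ$, and
\begin{equation}\label{lin}
L(n,x)-L(n,o)=\omega\sum_{a=1}^2e_a(n+a)\sum_{i,\pm}\alpha_{i,a}^\pm\,w_i^\pm(n+a).
\end{equation}

A \emph{test} is such a gate, possibly with a different prize, together with one of the inequalities $L(n,x)\leq\varphi_x$ and $L(n,x)\geq\varphi_x$. Its \emph{alarm} is $p(n,x)$ in the first case and $1-p(n,x)$ in the second. In an equilibrium, the alarm equals $1$ whenever the inequality fails. Conversely, \eqref{gate} holds at $x$ if the alarm is the indicator that the inequality fails.

\subsubsection{The machine}
A two-counter machine has configurations $\cf=(q,m_2,m_3)\in\{1,\dots,\bar q\}\times\N^2$. Each control state $q$ either halts, or increments a counter and passes to a specified state, or tests a counter. In the last case the machine passes to one specified state if the counter is zero, and otherwise decrements it and passes to another. By \cite{Minsky}, there is a single such machine with the following property: from any Turing machine one can compute a configuration $\cf_0$ from which it halts if and only if the Turing machine halts. Fix it, and put
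\[
\psi(\cf):=(1,\ q/\bar q,\ 2^{-m_2},\ 2^{-m_3})\in[0,1]^4,
\]
with coordinates numbered $0,\dots,3$.

Consider a transition from $q$ to $q'$ that acts on counter $i\in\{2,3\}$. We associate with it the cone of pairs $(u,u')\in\mathbb R^4\times\mathbb R^4$ such that
\[
u_0'=u_0,\qquad u_1=qu_0/\bar q,\qquad u_1'=q'u_0/\bar q,\qquad u'_{5-i}=u_{5-i},
\]
and $u_i'=u_i/2$ for an increment, $u_i'=u_i=u_0$ for a zero counter, or $u_i'=2u_i\leq u_0$ for a decrement. Let $\mathcal R$ be the union of these finitely many rational polyhedral cones. For $\alpha>0$,
\begin{equation}\label{step}
(\alpha\psi(\cf),u')\in\mathcal R\iff\cf\text{ has a successor }\cf'\text{ and }u'=\alpha\psi(\cf').
\end{equation}

\begin{proof}[\textbf{Proof of Theorems \ref{T3}(ii) and \ref{T4}}]
Fix a rational $\zeta$ with $\zeta\Gamma_2/\Gamma_1\geq3$. By \eqref{half},
\begin{equation}\label{ratio}
0<e_1(n)/(\zeta e_2(n))\leq1.
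\end{equation}
Let $n_0:=1+4h$ and $u(n):=e_1(n)w^+(n)$. Consider the conditions
\begin{equation}\label{C}
L(n,o)=\varphi^\circ,\qquad w^-(n+1)=-w^+(n+1),\qquad\big(u(n+1),\,\zeta e_2(n+2)w^+(n+2)\big)\in\mathcal R.
\end{equation}
The first is a pair of tests. Given the first, the second is a conjunction of tests, by \eqref{lin}. Given the first two at dates $n$ and $n+1$, each linear inequality that defines $\mathcal R$ is a test, since a negative coefficient can be put on $w^-$. Hence there is a finite conjunction $\Phi$ of clauses, each a disjunction of tests, such that $\Phi$ holds at all dates $n\geq n_0$ if and only if \eqref{C} does.

Let $\eps_2:=|\Gamma_1|\min(p^\circ,1-p^\circ)/2$. We also use \emph{initial tests} which, given \eqref{C}, hold at date $n_0$ exactly when
\begin{equation}\label{init}
u(n_0+1)=u_0(n_0+1)\,\psi(\cf_0),\qquad u_0(n_0+1)\geq\eps_1.
\end{equation}
Here $\eps_1$ is some number in $(0,\eps_2)$. The last test is obtained by changing a prize so that the threshold becomes $\varphi^\circ+\omega\eps_1$. Since $\psi(\cf_0)\in[0,1]^4$, one value of $\omega$ serves for all $\cf_0$.

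Now add the following disjunctions by Lemma \ref{L:or}.
\begin{itemize}
\item For each clause $c$, a gate $z_c$ whose inputs at date $n$ are the negated alarms of its tests at date $n+h$.
\item A gate $z'$ whose inputs are $p(n+h,z')$ and all $1-p(n+h+j,z_c)$ with $0\leq j<h$.
\item A gate $z''$ whose inputs are $p(n+h,z')$ and the alarms of the initial tests at date $n+3h$.
\item A gate $y_*$ whose only input is $1-p(n+h,z'')$ if $\chi=1$, and $p(n+h,z'')$ if $\chi=-1$.
\end{itemize}
Finally, let $x_0$ be a corridor state that moves to $y_*$ in one step. The value at $x_0$ is
\[
v_0(0,x_0)=\varsigma\delta(1)+p(1,y_*)\,e_1(1,y_*).
\]
Let $w_-<w_+$ be the numbers $\varsigma\delta(1)$ and $\varsigma\delta(1)+\Gamma_1/2$, in increasing order. By \eqref{half}, an equilibrium has value at least $w_+$ if $p(1+h,z'')=0$, and at most $w_-$ if $p(1+h,z'')=1$.

The state space and payoff do not depend on $\cf_0$. Only the transition probabilities out of the initial tests do, and they are fixed rational affine functions of $\psi(\cf_0)$. So $P$ is computable from $\cf_0$, whether or not $\delta$ is computable.

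\emph{Suppose that some equilibrium has value greater than $w_-$.} If a clause $c$ failed at a date $n\geq n_0$, then $p(n-h,z_c)=0$. Write $n-2h=n'+j$ with $n'\in1+2h+h\N$ and $0\leq j<h$. Then $p(\cdot,z')=1$ at the dates $n',n'-h,\dots,1+2h$, and so $p(1+h,z'')=1$. This is impossible. For the same reason no initial test fails at date $n_0$. Thus \eqref{C} holds for all $n\geq n_0$, and \eqref{init} holds.

By \eqref{init}, $u(n_0+1)$ is a positive multiple of $\psi(\cf_0)$. Suppose that $n\geq n_0$ and that $u(n+1)$ is a positive multiple of $\psi(\cf)$. By \eqref{C}, \eqref{step} and \eqref{ratio}, $\cf$ has a successor $\cf'$, and $u(n+2)$ is a positive multiple of $\psi(\cf')$. By induction the machine never halts.

\emph{Suppose that the machine has an infinite run $\cf_0,\cf_1,\dots$.} Put $p(\cdot,o)\equiv p^\circ$, so that $e_1$ and $e_2$ are constant. Let $w^+(n)=0$ for $n\leq n_0$, and
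\[
w^+(n_0+1+j):=\frac{\eps_2}{e_1}\Big(\frac{e_1}{\zeta e_2}\Big)^j\psi(\cf_j),\qquad p(n,r_i^\pm):=p^\circ\pm w_i^+(n).
\]
These are probabilities by \eqref{half}, \eqref{ratio} and the choice of $\eps_2$. By \eqref{tie}, condition \eqref{gate} is vacuous at $o$ and at the registers. Moreover, \eqref{C} holds for $n\geq n_0$, and \eqref{init} holds.

The values of $L$ at the tests are now determined. Let each alarm be the indicator that its test fails, and let each $z_c$ take the maximum of its inputs. Then $p(n,z_c)=1$ for $n\geq1+3h$. Put $p(n,z')=0$ for $n\geq1+2h$, which is the maximum of its inputs. Define $p(n,z')$ at the earlier dates by backward recursion, and then define $p$ at $z''$ and $y_*$, always as the maximum of the inputs. Lemma \ref{L:or}(b) completes this to a proper policy that satisfies \eqref{gate} everywhere. It is an equilibrium with $p(1+h,z'')=0$. Hence $W(x_0)\geq w_+$.
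\end{proof}

\section{Examples illustrating the index in Theorem \ref{T1}}

Hyperbolic discounting is not of finite type, so in practice $g$ is evaluated numerically. The next proposition shows that the errors do not accumulate over the $N$ steps. Let $T$ be the first jump time in continuous time and $1$ in discrete time, and put $\mu:=\min_y\E_y[(1-\delta(T))^2]\in(0,1]$.

\begin{prop}
Let \eqref{LS} hold. If \eqref{alg} is run with values of $g$ that are accurate to within $\eps$, then its output $\hat\xi$ satisfies $\hat\xi-3\eps/\mu\leq\xi\leq\hat\xi+\eps$.
\end{prop}

\begin{proof}
Let $x_i$ and $S_i$ refer to the approximate run. The upper bound follows by inserting the sets $S_{i-1}$ in \eqref{minmax}.

For the lower bound, let $k<\hat\xi(x_j)-3\eps/\mu$. Then $g(x_i,S_{i-1})>k+2\eps/\mu$ for $i\leq j$, and $f>k$ on $S_j$ by \eqref{gap}. Suppose that, for some $i\leq j$, the set $S:=S_{i-1}$ lies in $S^k$ but $x_i\notin S^k$. Put $\alpha:=\max_{y\notin S}g(y,S)-k>2\eps/\mu$, and note that $g(x_i,S)-k\geq\alpha-2\eps$. Under $\PP_{x_i}$ we have $T\leq\tau_{S^k}\leq\tau_S$. So Lemma \ref{L:key} and \eqref{gap} give
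\[
J_k(x_i,S^k)\leq J_k(x_i,S)+\alpha(1-b(x_i,S))-\alpha\mu\leq f_k(x_i)+2\eps-\alpha\mu<f_k(x_i).
\]
This is impossible because $S^k$ is mild. Hence $S_j\subset S^k$, and $\xi(x_j)>k$.
\end{proof}

\begin{Example}
We revisit \cite[Example 3.1]{BZZ}. There $\delta(t)=1/(1+3t)$, the payoffs are $10,40,46,100$, and
\[
Q=\begin{bmatrix}-3&1&1&1\\0&-1&0&1\\0&0.4&-2&1.6\\1&1&1&-3\end{bmatrix}.
\]
We name the states by their payoffs. The expected discount over an exponential time of rate $1$, $2$ or $3$ is about $0.38560$, $0.51733$ or $0.59635$, respectively.

The first step selects $100$. For $S_1=\{100\}$ we have $b(40,S_1)\approx0.38560$ and $b(46,S_1)\approx0.46464$. Thus $g(40,S_1)\approx2.34$ and $g(46,S_1)\approx-0.87$, while $g(10,S_1)<0$. So the second step selects $40$. Next, $g(10,S_2)<0$ and
\[
g(46,S_2)\approx\frac{46-88\times0.51733}{1-0.51733}\approx0.98.
\]
The indices of $100,40,46,10$ are therefore about $100,\ 2.34,\ 0.98,\ -66.8$. For $k=0$ we recover the optimal equilibrium $\{40,46,100\}$ found in \cite{BZZ}. The same four numbers give the answer for every strike.
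\end{Example}

\begin{Example}
The running minimum in \eqref{alg} cannot be omitted. Replace the payoff $46$ by $47$. Then $g(47,S_1)\approx1.00$, so the order is unchanged, but $\gamma_3\approx3.06>\gamma_2\approx2.34$. The states $40$ and $47$ thus have the same index, and they leave the stopping region together when $k$ reaches $\gamma_2$. At that strike the value at state $47$ jumps up, from $47-\gamma_2\approx44.66$ to $0.46464\,(100-\gamma_2)\approx45.38$. The higher strike helps this self because it persuades the self at $40$ to wait.
\end{Example}

\section{Exact Classification of Discount Functions}

Theorems \ref{T1}--\ref{T3} combine as follows.

\begin{cor}
Let $\delta$ be of finite type and satisfy Assumption \ref{A}. Consider finite chains with nonnegative payoffs.

(i) In continuous time, if $\mathrm P\neq\mathrm{NP}$, a best mild equilibrium for a given initial state can be found in polynomial time if and only if \eqref{LS} holds.

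(ii) In discrete time, the following are equivalent: $W$ can be computed in polynomial time; $W$ can be approximated to any given accuracy by some algorithm; \eqref{LS} or \eqref{ALT} holds.
\end{cor}

All three discrete-time regimes occur arbitrarily close to exponential discounting. Fix rational numbers $0<\gamma<\beta<1$.

(a) Let $\delta(t)=\beta\gamma^t$ for $t\geq1$. This is quasi-hyperbolic discounting. It satisfies \eqref{LS}, and the index solves the problem in $O(N^3)$ operations. For cost problems, however, Theorem \ref{T4} applies. It also applies to $\delta(t)=1/(1+\beta t)$.

(b) Let $\delta(t)=\gamma^t$ for even $t$ and $\delta(t)=\gamma^t/\beta$ for odd $t$. Then \eqref{LS} fails but \eqref{ALT} holds. The selves of each parity act as one player in a war of attrition, and $O(N)$ linear programs find the best equilibrium.

(c) Let $\delta(1)=\gamma$ and $\delta(t)=\beta\gamma^t$ for $t\geq2$. This differs from (a) only in that the present lasts two periods instead of one. Now $\delta(2)<\delta(1)^2$ and $\delta(4)\neq\delta(2)^2$, so $W$ is uncomputable.

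\begin{remark}
The undecidability results for finite chains concern the discrete-time equilibria of Definition \ref{d:dt}. Their proof uses randomization, dependence on the date, and exact ties. We do not prove them for pure or history-dependent equilibria, or in continuous time, where for finite chains we obtain only NP-hardness. Whether the index has a constructive counterpart for diffusions is also left open.
\end{remark}

\end{document}
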